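# Expressivity of Polynomial Classifiers with Small Euclidean Distance Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what a polynomial classifier can express when its robustness verification problem has few critical points. Suppose that a decision boundary in $n$ dimensions has generic Euclidean distance (ED) degree $e$. We prove that its equation can be evaluated with at most $6e^6$ nonscalar multiplications, whatever network produced it and whatever singularities it has. Consequently, one polynomial network architecture with $O(\log e)$ layers and $O(ne)+e^{O(1)}$ parameters represents all such classifiers exactly, and their VC dimension is polynomial in $n$ and $e$. We also show that the boundaries of generic ED degree at most $e$ form a set of dimension exactly $ne$. Finally, each irreducible one is an envelope of a family of quadrics with at most $\log_2e$ parameters, which is optimal up to an additive constant.

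*MSC classes:* 14Q20, 14N05, 68Q06, 90C23, 68T07

## 1 Introduction

To certify that a classifier is robust at a test point, one bounds from below the distance from that point to the decision boundary. For polynomial networks, Alexandr, Duan and Montúfar (2026) measure the difficulty of this task by the ED degree of the boundary, which counts the complex critical points of the distance. They compute it for several architectures. They also propose regularizers that steer training toward a low ED degree, at some cost in expressivity.

In this paper, we quantify that cost. We fix a budget for the ED degree and consider all polynomial classifiers within the budget, of any width, depth or architecture. We ask (i) how large a network is needed to represent them; (ii) how many degrees of freedom they have; and (iii) what their boundaries look like.

We use the *generic* ED degree $e$, which is the ED degree after a generic linear change of the input. For a network with a fully connected first layer, this is the value seen after a small random perturbation of that layer. For generic parameters it is the usual ED degree.

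A boundary of generic ED degree $e$ has degree at most $e$. This says little about (i), because a general polynomial of degree $e$ in $e$ variables requires a network of exponential size. Our main result is that polynomial size always suffices. A very large network can therefore have a small generic ED degree only if it computes the same classifier as a small network.

The proof studies the $e$ critical values of the squared distance as one multivalued function of the test point. This function grows at most quadratically, and its gradient stays bounded where critical points collide. These two facts force its Taylor expansion along a line to obey a short recursion, from which the boundary can be rebuilt.

### 1.1 Contributions

- In Section 2, we express the generic ED degree as the degree of the affine conormal variety.
- In Section 3, we bound the multiplicative complexity of a boundary, and of its ED polynomial, by $O(e^6)$ (Theorem 3.1). We deduce a universal architecture (Theorem 3.2) and bounds on the VC dimension (Corollary 3.3).
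- In Section 4, we determine the dimension of the set of boundaries within a given budget and identify its largest component (Theorem 4.1).
- In Section 5, we prove that irreducible boundaries are envelopes of quadrics with logarithmically many parameters (Theorem 5.1).

The proofs are in Appendices A–D.

### 1.2 Related Works

**ED degrees of decision boundaries.** The ED degree is due to Draisma et al. (2016). Its dependence on the metric was studied by Maxim et al. (2020), and the ED polynomial by Ottaviani and Sodomaco (2020). Alexandr et al. (2026) and Mullane (2026) start from an architecture and compute the ED degree of its boundary. We start from the ED degree and construct an architecture.

**Degrees and algebraic complexity.** Degrees of varieties are a classical source of lower bounds on complexity (Strassen, 1973; Baur and Strassen, 1983). Sheshadri (2026) uses polar degrees in this way for determinantal complexity. The upper bounds of geometric elimination theory depend both on degrees and on the size of a circuit given as input (Giusti et al., 2001; Bank et al., 2010). We know of no earlier bound on the size of that circuit which is polynomial in the generic ED degree. The network compression theorem of Wang et al. (2026) concerns approximation, whereas ours is exact.

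**Deformations and rigidity.** For plane curves, linear dimension bounds follow from the normal sheaf method of Arbarello and Cornalba (1981). Merkulov (1997) describes deformations of smooth Legendrian submanifolds. Theorem 4.1 allows every dimension and arbitrary singularities. The closest result to Theorem 5.1 is that of Ye (2026): an irreducible Legendrian variety that is not covered by lines has exponentially large codegree. See also Landsberg and Manivel (2007).

**Borrowed techniques.** Recovering derivatives from their poles at the branch points of a curve is a familiar idea in Whitham theory and topological recursion (Krichever, 1994; Eynard and Orantin, 2007). Rebuilding a polynomial from truncated power series roots is standard in circuit factorization (Bürgisser, 2004).

## 2 Generic ED Degree of a Decision Boundary

**Notation.** A polynomial network with architecture $(n,h_1,h_2,\dots,2)$ alternates affine maps between layers of these widths with the coordinatewise activation $t\mapsto t^d$. We write $B_\theta$ for the difference of its two logits. More generally, every nonconstant real polynomial $B$ defines the classifier $\operatorname{sign}B$.

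Let $f$ be the square-free part of $B$, let $\delta=\deg f$, and let $\mathcal V=V(f)\subset\mathbb C^n$ be the complex boundary. The definitions below also apply to complex $f$. The dot product is bilinear, $\|\cdot\|$ is the Hermitian norm, and $d_u(x)=(x-u)\cdot(x-u)$.

The *affine conormal variety* $N\subset\mathbb C^{2n}$ is the closure of the $n$-dimensional manifold
$$N^\circ=\{(x,v): x\in\mathcal V_{\rm reg},\ v=\lambda\nabla f(x),\ \lambda\in\mathbb C\}.$$
Put $\pi(x,v)=x+v$. The critical points of $d_u$ on $\mathcal V_{\rm reg}$ correspond to the points of $N^\circ\cap\pi^{-1}(u)$. Their number for generic $u$ is $\operatorname{EDdegree}(\mathcal V)$.

**Definition 2.1 (Generic ED Degree).** We write $\operatorname{gED}(\mathcal V)$ for the ED degree of $V(f\circ A)$, where $A\in GL_n$ is generic. We say that $\mathcal V$ is *in general position* if, for some constant $C$,
$$\|x\|+\|v\|\le C\,(1+\|x+v\|)\qquad\text{for all }(x,v)\in N.\tag{1}$$

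The next statement is an affine counterpart of the polar degree formula of Draisma et al. (2016, Theorem 5.4). We include a proof for completeness.

**Proposition 2.2.**

1. We have $\operatorname{EDdegree}(\mathcal V)\le\deg N$, with equality if $\mathcal V$ is in general position.
2. For generic $A$, the hypersurface $V(f\circ A)$ is in general position. Moreover, $\operatorname{gED}(\mathcal V)=\deg N\ge\delta$, and $\operatorname{gED}$ is additive over irreducible components.
3. Let $B_\theta$ depend polynomially on $\theta$, and suppose that the input enters only through $W_1x$ for an unconstrained weight matrix $W_1$. Then the boundary is in general position for generic $\theta$.

**Example 2.3.** A union of $e$ hyperplanes has generic ED degree $e$. A parabola has generic ED degree 3. A circle has ED degree 2 and generic ED degree 4, since a linear change turns it into an ellipse.

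## 3 Compression

### 3.1 Multiplicative Complexity

For a real polynomial $f$, let $L(f)$ be the least number of products needed to compute $f$ from its variables when real affine combinations are free. This is the natural cost for a polynomial network, whose weight matrices supply the affine combinations.

If $\mathcal V$ is in general position with critical points $x_1(u),\dots,x_e(u)$, its *ED polynomial* is
$$P(u,z)=\prod_{j=1}^e\bigl(z-d_u(x_j(u))\bigr).$$
Its roots in $z$ are the critical values that a verifier compares at the test point $u$.

**Theorem 3.1.** *Let $f\in\mathbb R[x_1,\dots,x_n]$ be square-free of degree $\delta\ge1$, and let $e=\operatorname{gED}(V(f))$. Then $f$ is a polynomial in at most $e$ real linear forms, and*
$$L(f)\le 6e^2\delta^4\le 6e^6.$$
*If $V(f)$ is in general position, then also $L(P)=O(e^6)$, with an absolute constant.*

The bound does not involve $n$. It complements the classical inequality $e\le 8^{L(f)+1}$, which arises as follows. The partial derivatives of $\lambda f(x)$ cost at most $3(L(f)+1)$ products (Baur and Strassen, 1983). Their graph therefore has degree at most $8^{L(f)+1}$ (Strassen, 1973), and $N$ is the closure of a projection of a hyperplane section of this graph.

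### 3.2 A Universal Architecture

**Theorem 3.2.** *There is an absolute integer constant $c$ with the following property. For all $n\ge1$ and $d,e\ge2$, there is an architecture*
$$(n,\ (d+1)e,\ de^c,\ \dots,\ de^c,\ 2)$$
*with activation $t^d$ and at most $c\log_2e$ hidden layers that represents every real polynomial $B$ with $\operatorname{gED}(V(B))\le e$. That is, for some real parameters $\theta$,*
$$\operatorname{sign}B_\theta(x)=\operatorname{sign}B(x)\qquad\text{for all }x\in\mathbb R^n.$$
*If $B$ is square-free, one can take $B_\theta=B$.*

The compressed network has the same prediction and the same robustness margin at every input. For $d=2$ it has $3ne+e^{O(1)}$ parameters. Unions of $e$ hyperplanes show that $ne$ parameters are necessary.

**Corollary 3.3.** *For $e\ge2$, the class of all sets $\{B>0\}\subset\mathbb R^n$ with $\operatorname{gED}(V(B))\le e$ satisfies*
$$ne\le\operatorname{VCdim}\le O(ne\log e)+e^{O(1)}.$$

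Thus a bound on the generic ED degree controls sample complexity with no restriction on the size of the trained network.

### 3.3 The Role of the Hypothesis

Both examples below use coordinates $(z,w,y)\in\mathbb R^k\times\mathbb R^k\times\mathbb R$ and a generic real polynomial $h(z)$ of degree $k\ge2$. A computation with $L$ products has $O((L+k)^2)$ constants, while $h$ has $\binom{2k}{k}$ coefficients. Hence $L(h)$ is exponential in $k$.

**Example 3.4 (Degree and class do not suffice).** Consider the hypersurface $y=z\cdot w+h(z)$. Its tangent hyperplanes $y=a\cdot z+b\cdot w-c$ are characterized by $c=a\cdot b-h(b)$. The hypersurface and its dual both have degree $k$, yet its equation has exponential complexity.

**Example 3.5 (Genericity cannot simply be dropped).** Let $g_\pm=y-h(z\pm iw)$, so that $f=g_+g_-$ is real and square-free. Moving by $\lambda\nabla g_\pm$ leaves $z\pm iw$ unchanged and adds $\lambda$ to $g_\pm$. Each component therefore has the single critical point $u-g_\pm(u)\nabla g_\pm(u)$, and $\operatorname{EDdegree}(V(f))=2$. However, $f(z,0,1)-f(z,0,0)=1-2h(z)$, so $L(f)$ is exponential. In this example the real points are not Zariski dense in $V(f)$.

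## 4 Degrees of Freedom

Let $\mathcal F_{n,e}$ be the set of hypersurfaces in $\mathbb C^n$ of generic ED degree at most $e$. Through their square-free equations, we regard them as points of $\mathbb P(\mathbb C[x]_{\le e})$, a space of dimension $\binom{n+e}{n}-1$.

**Theorem 4.1.** *For $n\ge2$, the set $\mathcal F_{n,e}$ is constructible of dimension exactly $ne$. Its members other than unions of $e$ hyperplanes form a set of dimension at most $n(e-1)+1$.*

The reason is that a boundary cannot move within such a family without moving one of the $e$ critical points of a fixed test point. Each critical point accounts for at most $n$ degrees of freedom. The pair of lines targeted by the regularizer of Alexandr et al. (2026, Section 4.2) belongs to the extremal family.

**Corollary 4.2.** *Let $n\ge2$.*

1. *If the generic boundaries of a model as in Proposition 2.2(3) form a family of dimension $p$, then its ED degree for generic parameters is at least $p/n$.*
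2. *The values at $2ne+2$ generic inputs distinguish all square-free polynomials of generic ED degree at most $e$ from one another.*

## 5 Envelopes of Quadrics

Quadrics have generic ED degree at most $2n$, while for a general cubic it is $3(2^n-1)$. We show that every boundary of small generic ED degree is built from a small family of quadrics.

We call $\mathcal V$ an *envelope of an $r$-parameter family of quadrics* if there exist

- a nonempty subset $U\subset\mathcal V_{\rm reg}$, open in the classical topology;
- a holomorphic submersion $\mu:U\to\mathbb C^r$; and
- complex polynomials $Q_\eta$ of degree at most two, holomorphic in $\eta\in\mu(U)$,

such that at every $x\in U$ the polynomial $Q_{\mu(x)}$ vanishes and its gradient is a nonzero multiple of $\nabla f(x)$. Each quadric then touches $\mathcal V$ along a submanifold of codimension $r$ in $\mathcal V$.

**Theorem 5.1.** *Let $n\ge2$. Every irreducible hypersurface in $\mathbb C^n$ of generic ED degree $e$ is an envelope of an $r$-parameter family of quadrics with $r\le\log_2e$. For the generic network with architecture $(n,n,2)$ and cubic activation, every such family has $r=n-1>\log_2e-3$.*

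In particular, a budget $e=n^{O(1)}$ allows only $O(\log n)$ parameters.

## 6 Conclusion

A bound on the generic ED degree restricts the network size, the sample complexity and the geometry of a polynomial classifier. None of these restrictions depends on how the classifier was first parametrized.

Three questions are left open. First, the best exponent in Theorem 3.1 lies between 1 and 6, where the lower bound comes from $x_1\cdots x_e$. Second, Theorem 3.2 is an existence statement with real weights. We give neither an efficient procedure for finding them nor a bound on their precision. Third, we do not know whether a polynomial bound holds in terms of $n$ and the usual ED degree when the real points are Zariski dense but the boundary is not in general position.

## References

- Y. Alexandr, H. Duan, G. Montúfar (2026). Robustness verification of polynomial neural networks. arXiv:2602.06105.
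- M. Anthony, P. L. Bartlett (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.
- E. Arbarello, M. Cornalba (1981). Su una congettura di Petri. *Comment. Math. Helv.* 56.
- B. Bank, M. Giusti, J. Heintz, M. Safey El Din, É. Schost (2010). On the geometry of polar varieties. *Appl. Algebra Engrg. Comm. Comput.* 21.
- W. Baur, V. Strassen (1983). The complexity of partial derivatives. *Theoret. Comput. Sci.* 22.
- P. Bürgisser (2004). The complexity of factors of multivariate polynomials. *Found. Comput. Math.* 4.
- J. Draisma, E. Horobeţ, G. Ottaviani, B. Sturmfels, R. R. Thomas (2016). The Euclidean distance degree of an algebraic variety. *Found. Comput. Math.* 16.
- B. Eynard, N. Orantin (2007). Invariants of algebraic curves and topological expansion. *Commun. Number Theory Phys.* 1.
- W. Fulton (1998). *Intersection Theory*, 2nd ed. Springer.
- M. Giusti, G. Lecerf, B. Salvy (2001). A Gröbner free alternative for polynomial system solving. *J. Complexity* 17.
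- I. Krichever (1994). The τ-function of the universal Whitham hierarchy, matrix models and topological field theories. *Comm. Pure Appl. Math.* 47.
- J. M. Landsberg, L. Manivel (2007). Legendrian varieties. *Asian J. Math.* 11.
- L. Maxim, J. I. Rodriguez, B. Wang (2020). Defect of Euclidean distance degree. *Adv. in Appl. Math.* 121.
- S. Merkulov (1997). Existence and geometry of Legendre moduli spaces. *Math. Z.* 226.
- S. Mullane (2026). The Euclidean distance degree of lightning self-attention. arXiv:2612.49834.
- G. Ottaviani, L. Sodomaco (2020). The distance function from a real algebraic variety. *Comput. Aided Geom. Design* 82.
- K. Sheshadri (2026). Conormal lower bounds for determinantal complexity: Fermat slices, tight bounds, and a ceiling. arXiv:2606.15970.
- V. Strassen (1973). Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. *Numer. Math.* 20.
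- L. Valiant, S. Skyum, S. Berkowitz, C. Rackoff (1983). Fast parallel computation of polynomials using few processors. *SIAM J. Comput.* 12.
- H.-Y. Wang, M. Wang, L. Ziyin (2026). Width-independent compressibility of deep neural networks. arXiv:2608.21752.
- Y.-G. Ye (2026). Lines, cubic forms and the codegree of Legendrian varieties. arXiv:2612.13561.

## A Critical Values of the Distance Function

### A.1 Proof of Proposition 2.2

*Part 1.* Since $\dim N=n$, a generic fiber of $\pi|_N$ is finite and lies in $N^\circ$. It is a linear section of $N$, so it has at most $\deg N$ points.

Let $\overline N\subset\mathbb P^{2n}$ be the projective closure, with homogenizing coordinate $x_0$. By compactness, (1) holds exactly when $\overline N$ misses the linear space $\{x_0=0,\ x+v=0\}$. In that case, projection from this space is a finite map $\overline N\to\mathbb P^n$ of degree $\deg N$ that extends $\pi$. This gives equality.

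*Part 2.* The conormal variety of $V(f\circ A)$ is the image of $N$ under $(x,v)\mapsto(A^{-1}x,A^\top v)$, so it has the same degree. It satisfies (1) unless $x+AA^\top v=0$ at some point of $\overline N\setminus N$.

For a fixed point $(x:v)$ at infinity, the set of symmetric matrices $G$ with $x+Gv=0$ is empty if $v=0$, and has codimension $n$ otherwise. Since $\dim(\overline N\setminus N)=n-1$, a generic $G$ avoids all these sets. The map $A\mapsto AA^\top$ is dominant, so (1) holds for generic $A$. Hence $\operatorname{gED}(\mathcal V)=\deg N$, which is additive over components. Finally, $N\cap\{v=0\}=\mathcal V\times\{0\}$, and Bézout's inequality gives $\delta\le\deg N$.

*Part 3.* The set $Z$ of parameters for which (1) fails is semialgebraic. By Part 2, for each $\theta$, replacing $W_1$ by $W_1A$ gives a point outside $Z$ for almost every real $A$. By Fubini's theorem, $Z$ has measure zero. It therefore lies in a proper algebraic subset. ∎

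### A.2 Branches and Cycles

Let $\mathcal V$ be in general position, with $e=\deg N$. Choose a hypersurface $\Delta\supset\mathcal V$ such that $\pi:N^\circ\to\mathbb C^n$ is an unramified covering of degree $e$ over $\mathbb C^n\setminus\Delta$. Write its local sections as $(x_j(u),v_j(u))$, with $v_j=\lambda_j\nabla f(x_j)$. The function $D=v\cdot v$ on $N^\circ$ has the branches $D_j(u)=d_u(x_j(u))$.

**Lemma A.1.**

1. *We have $\nabla D_j=2v_j$. The germs $D_j$ are distinct and nonconstant, and*
$$\|\nabla D_j(u)\|=O(1+\|u\|),\qquad |D_j(u)|=O(1+\|u\|^2).\tag{2}$$
2. *As $u\notin\Delta$ tends to $x\in\mathcal V_{\rm reg}$, some point of the fiber over $u$ tends to $(x,0)$.*

*Proof.* Since $v_j$ is normal to $\mathcal V$, we have $dD_j=2v_j\cdot(du-dx_j)=2v_j\cdot du$. The vectors $v_j=u-x_j$ are distinct and nonzero, and (1) gives (2).

By (1), the fibers of $\pi|_N$ are bounded affine varieties, hence finite. A holomorphic map between manifolds of equal dimension with finite fibers is open. Openness at $(x,0)\in N^\circ$ proves the second claim. ∎

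The next lemma describes the branches near $\Delta$, for arbitrary ramification.

**Lemma A.2.** *Let $b(s)$ be holomorphic on a polydisc, and consider a finite unramified covering of $\{(t,s):0<|t-b(s)|<\varepsilon\}$. Let $D$ be a holomorphic function on the covering such that $D$ and $\partial_tD$ are bounded. Each connected component has coordinates $(\tau,s)$ with $t=b(s)+\tau^m$, in which*
$$D=\sum_{j\ge0}a_j(s)\tau^j,\qquad a_j\equiv0\ \text{ for }0<j<m,\tag{3}$$
*with $a_j$ holomorphic. The derivatives $\partial_{s_i}D$, taken at fixed $t$, are locally bounded near $\tau=0$.*

*Proof.* The base is isomorphic to a punctured disc times a polydisc, which gives the coordinates. Riemann's extension theorem gives the power series. The derivative $\partial_tD=\sum_j(j/m)a_j\tau^{j-m}$ is bounded, so $a_j\equiv0$ for $0<j<m$. Finally,
$$\partial_{s_i}D=\sum_j(\partial_{s_i}a_j)\tau^j-(\partial_{s_i}b)\,\partial_tD.\qquad∎$$

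We call such a component a *cycle of length $m$* over $b$.

### A.3 A Bound on Orders of Vanishing

**Lemma A.3.** *Let $\mathcal V$ be irreducible and in general position, and let $u_0\notin\Delta$. Let $g$ be a polynomial not divisible by $f$, and put $\psi_j=\lambda_j\,g(x_j)$. Suppose that, for generic $a\in\mathbb C^n$, all branches satisfy*
$$|\psi_j(u_0+ta)|\le C_a(1+|t|^k)\qquad\text{whenever }u_0+ta\notin\Delta.$$
*Then $\sum_{j=1}^e\operatorname{ord}_{u_0}\psi_j\le ke-\delta$.*

*Proof.* The function $\lambda g(x)$ is not identically zero on the connected manifold $N^\circ$, so no germ $\psi_j$ is zero. For generic $a$, the product $G(t)=\prod_j\psi_j(u_0+ta)$ is therefore not identically zero. It is single-valued and holomorphic outside a finite set. By the assumed bound, it is a polynomial of degree at most $ke$.

At $t=0$, it vanishes to order at least $\sum_j\operatorname{ord}_{u_0}\psi_j$. A generic line through $u_0$ meets $\mathcal V$ in $\delta$ distinct smooth points. By Lemma A.1(2), at each of them one factor tends to zero, while the others stay bounded. This gives $\delta$ further zeros of $G$. ∎

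## B Compression

### B.1 Proof of Theorem 3.1

A real linear change of variables preserves $e$ and $L(f)$, so we assume that $\mathcal V$ is in general position. The case $\delta=1$ is immediate. Assume that $2\le\delta\le e$.

**Step 1: Reduction to $n\le e$.** Let $f_i$ be a complex irreducible factor of $f$, with generic ED degree $e_i$. Then $V(f_i)$ is also in general position. Fix a generic $u_0$, and let $w$ be orthogonal to the $e_i$ vectors $v_j(u_0)$ belonging to $V(f_i)$.

The functions $w\cdot v_j=\lambda_j\,\partial_wf_i(x_j)$ have linear growth, and they all vanish at $u_0$. If $\partial_wf_i$ were nonzero, it would not be divisible by $f_i$, and Lemma A.3 would give $e_i\le e_i-\deg f_i$. Hence $\partial_wf_i=0$.

It follows that $\{w:\partial_wf=0\}$ has codimension at most $\sum_ie_i=e$. This space is defined over $\mathbb R$, which proves the first assertion. After a real orthogonal change of coordinates, we delete the unused variables. This preserves $e$, $P$ and general position. We may thus assume that $n\le e$.

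We now count products with complex constants allowed. By keeping real and imaginary parts, each such product can be replaced by four real ones.

**Step 2: Marked cycles.** Choose affine coordinates $u=(t,s)\in\mathbb C\times\mathbb C^{n-1}$ in which the square-free equation of $\Delta$ contains the monomial $t^{\deg\Delta}$. They need not be orthogonal, since (2) survives an affine change. On a small polydisc around a generic value of $s$, the roots $t=b_i(s)$ of this equation are distinct and holomorphic. We number them so that
$$f(t,s)=c_0\prod_{i=1}^{\delta}\bigl(t-b_i(s)\bigr),\qquad c_0\in\mathbb C^*.\tag{4}$$
By (2), Lemma A.2 applies over every $b_i$. We *mark* the following cycles and assign an index $\nu$ to each.

- We mark every cycle of length $m\ge2$. Its branches are distinct, so $a_j\not\equiv0$ for some $j$ not divisible by $m$. Let $\nu$ be the least such $j$.
- If $i\le\delta$ and no cycle over $b_i$ has been marked, we mark one with $a_0\equiv0$. One exists because, by Lemma A.1(2), the product of the functions $a_0$ over all cycles over $b_i$ vanishes identically. Since $D$ is nonconstant, we can let $\nu$ be the least $j$ with $a_j\not\equiv0$.

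Move the origin of $s$ to a point of the polydisc where none of the finitely many functions $a_\nu$ vanishes. By (3) and the minimality of $\nu$, every marked cycle then satisfies
$$\nu\ge m,\qquad a_{\nu-m}\equiv0,\qquad a_\nu(0)\ne0.\tag{5}$$

We next bound the total length of the marked cycles. For a fixed generic $s$, Lemma A.1(1) shows that $\prod_{i\ne j}(D_i-D_j)$ is a nonzero polynomial in $t$ of degree at most $2e(e-1)$. By (3), two branches in a cycle of length $m$ differ by $O(|t-b(s)|^{(m+1)/m})$. The cycle has $m(m-1)$ ordered pairs of branches, so it contributes at least $m^2-1$ to the order of vanishing at $b(s)$. Since $m\le\frac23(m^2-1)$ for $m\ge2$, we obtain
$$\sum_{\text{marked}}m\le\tfrac43e(e-1)+\delta\le\tfrac43e^2.\tag{6}$$

**Step 3: Taylor expansion along a line.** Let $\Gamma$ be the part of the covering over $\{s=0\}\setminus\Delta$. It is a Riemann surface, possibly disconnected. Its punctures over finite values of $t$ correspond to the cycles. At each point of $\Gamma$, expand the local branch as
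$$D(t,s)=\sum_{k\ge0}D^{(k)}(t;s),$$
where $D^{(k)}$ is homogeneous of degree $k$ in $s$. For each fixed $s\in\mathbb C^{n-1}$, the term $D^{(k)}$ is a holomorphic function on $\Gamma$. We determine its behavior at all punctures.

*At infinity.* By the choice of coordinates, $|t|\le c_1(1+\|s\|)$ on $\Delta$ for some $c_1>0$. For $|t|>2c_1$, each branch is therefore holomorphic on the ball $\|s\|<|t|/(2c_1)$. It is $O(|t|^2)$ there by (2). For fixed $s$, Cauchy's estimate gives
$$D^{(k)}=O(|t|^{2-k})\qquad\text{as }t\to\infty.\tag{7}$$

*At a cycle.* Put $\beta(s)=b(s)-b(0)$ and $t=b(0)+\tau^m$. Then (3) reads
$$D(t+\beta(s),s)=\sum_ja_j(s)\tau^j.$$
Write $[\,\cdot\,]_k$ for the homogeneous part of degree $k$ in $s$. Apply Taylor's formula in the first argument and take the part of degree $k\ge1$. Since $\beta(0)=0$, this gives
$$D^{(k)}+[\beta]_k\,\partial_tD^{(0)}+R_k=\sum_{j\ge0}[a_j]_k\,\tau^j,\tag{8}$$
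where
$$R_k=\sum_{\substack{1\le i\le l\le k\\ (i,l)\ne(1,k)}}\frac{[\beta^i]_l}{i!}\;\partial_t^iD^{(k-l)}.$$

Neither the right side of (8) nor $\partial_tD^{(0)}$ has a pole. The operator $\partial_t=m^{-1}\tau^{1-m}\partial_\tau$ raises pole orders by at most $m$. By induction on $k$, both $R_k$ and $D^{(k)}$ are meromorphic in $\tau$, with poles of order at most $mk$.

Let $\operatorname{coef}_r$ denote the coefficient of $\tau^r$. The negative powers in (8) give
$$\operatorname{coef}_rD^{(k)}=-\operatorname{coef}_rR_k\qquad(-mk\le r<0).\tag{9}$$
At a marked cycle, the coefficient of $\tau^{\nu-m}$ in (8) gives, by (5),
$$[\beta]_k=-\frac{m}{\nu\,a_\nu(0)}\operatorname{coef}_{\nu-m}\bigl(D^{(k)}+R_k\bigr).\tag{10}$$
At a cycle of length one, $D$ is holomorphic in $(t,s)$, so $D^{(k)}$ has no pole there.

**Step 4: The poles determine $D^{(k)}$ for $k\ge3$.** Let $M_k$ be the vector space of holomorphic functions on $\Gamma$ that

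- tend to zero as $t\to\infty$;
- have poles of order at most $mk$ at the cycles of length $m\ge2$; and
- extend holomorphically over the cycles of length one.

This space does not depend on $s$. By Step 3, it contains $D^{(k)}$ for every $s$ and every $k\ge3$.

Suppose that a function in $M_k$ has no poles. The elementary symmetric functions of its $e$ branches are then entire in $t$ and vanish at infinity, so the function is zero. Hence the map that sends an element of $M_k$ to its principal parts is injective. Every linear functional on $M_k$ is therefore a linear combination of the principal part coefficients.

In particular, every value and every Laurent coefficient of $D^{(k)}$ is a linear combination of the coefficients in (9), with constants independent of $s$. Such combinations cost no products.

**Step 5: The recursion.** Call a polynomial *known* if it is an affine combination of the variables and the products performed so far. We say that *stage $k$ is complete* if, for every $l\le k$, the following polynomials in $s$ are known:

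- all values of $D^{(l)}$ on $\Gamma$, and all its Laurent coefficients at the cycles;
- the polynomials $[\beta^i]_l$ for $1\le i\le l$, at every marked cycle.

To complete stage 2, it suffices to form the $\binom n2\le e^2/2$ quadratic monomials in $s$. Let $k\ge3$, and suppose that stage $k-1$ is complete. At each marked cycle, we do two things.

1. For $2\le i\le k$, compute $[\beta^i]_k=\sum_{l=1}^{k-1}[\beta]_l\,[\beta^{i-1}]_{k-l}$. This takes at most $k^2$ products in total.
2. Compute $\operatorname{coef}_rR_k$ for $-mk\le r<0$ and for $r=\nu-m$. Each summand is a constant times $[\beta^i]_l\cdot\operatorname{coef}_{r+mi}D^{(k-l)}$, and both factors are known. This takes at most $(mk+1)k^2$ products.

By (9), all principal parts of $D^{(k)}$ are now known. By Step 4, so are all its values and Laurent coefficients. By (10), so is $[\beta]_k$ at each marked cycle. This completes stage $k$.

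The cost per marked cycle is at most $(mk+2)k^2\le2mk^3$. We have $\sum_{k=3}^K2k^3\le K^4$. By (6), for any $K\ge2$, all stages up to $K$ can be completed with at most
$$\tfrac12e^2+\tfrac43e^2K^4\tag{11}$$
products.

**Step 6: Recovering $f$ and $P$.** Take $K=\delta$. Each $b_i$ in (4) carries a marked cycle, so its homogeneous parts up to degree $\delta$ are known. Multiply the factors of (4) one at a time, keeping the homogeneous parts in $s$ of degree at most $\delta$. This takes at most $(\delta-1)\binom{\delta+2}{2}\le\delta^3$ products. Since $\deg f=\delta$, the resulting parts sum to $f$ exactly. As $2\le\delta\le e$, the total number of complex products is at most
$$\tfrac12e^2+\tfrac43e^2\delta^4+\delta^3\le\left(\tfrac1{32}+\tfrac43+\tfrac18\right)e^2\delta^4\le\tfrac32e^2\delta^4.$$
Passing to real products gives $L(f)\le6e^2\delta^4$.

By (2), Riemann's extension theorem and Liouville's theorem, $P$ is a polynomial of total degree at most $2e$. It is real because $f$ is real. Take $K=2e$ in (11), and fix $2e+1$ values of $t$ with $(t,0)\notin\Delta$. For each of them, the truncated product $\prod_j(z-D_j(t,s))$ equals $P((t,s),z)$ and costs $O(e^3)$ products. Lagrange interpolation in $t$ takes $O(e)$ more. Hence $L(P)=O(e^6)$. ∎

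### B.2 Proof of Theorem 3.2

Factor $B=c_0\prod_ig_i^{m_i}$ into distinct real irreducible polynomials. Put $f=\prod_ig_i$ and $g=c_0\prod_{m_i\text{ odd}}g_i$. Let $F=B$ if $B$ is square-free, and let $F=gf^2$ otherwise. Then $\operatorname{sign}F=\operatorname{sign}B$ everywhere, and $\deg F\le3e$.

The polynomial $g$ divides $f$, so it is constant or has generic ED degree at most $e$. By Theorem 3.1, $F$ is a polynomial in at most $e$ linear forms $\ell_i$, and $L(F)\le12e^6+2$. Writing out the affine combinations gives an arithmetic circuit of size $O(e^{12})$ with inputs $\ell_i$.

We use the depth reduction theorem of Valiant et al. (1983). If a polynomial of degree $q\ge2$ has a circuit of size $S$, inputs included, then it has a circuit over the same field of size $(Sq)^{O(1)}$ and depth $O(\log q)$. The gates of the new circuit are linear combinations of arbitrary length and products of two factors. For $F$, this gives size $e^{O(1)}$ and depth $O(\log e)$.

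The polynomials $(t+j)^d$ for $0\le j\le d$ form a basis of $\mathbb R[t]_{\le d}$. Thus $d+1$ neurons can pass on a value or its square. Since $4ab=(a+b)^2-(a-b)^2$, a product takes $2(d+1)$ neurons. The first hidden layer passes on the forms $\ell_i$, using at most $(d+1)e$ neurons. Each later layer performs one level of the circuit and passes on the earlier values. We pad to a common width and depth, and take the two logits to be $F$ and $0$. ∎

### B.3 Proof of Corollary 3.3

Thresholding a function that is polynomial of degree at most $q$ in $p$ real parameters gives a class of VC dimension at most $2p\log_2(12q)$ (Anthony and Bartlett, 1999, Theorem 8.3). The network of Theorem 3.2 with $d=2$ has $p=3ne+e^{O(1)}$ and $q=2^{O(\log e)}$. This proves the upper bound.

For the lower bound, split $ne$ generic points into $e$ groups of size $n$. Let $\ell_i$ be an affine function that vanishes on the $i$-th group and at none of the other points. A small perturbation of $\ell_i$ takes any prescribed signs on its own group and keeps its signs at the other points. Hence products of $e$ affine functions shatter the $ne$ points. ∎

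## C Degrees of Freedom

### C.1 Proof of Theorem 4.1

The degree of $N$ is the largest size of a finite intersection of $N^\circ$ with an affine subspace of dimension $n$. By Chevalley's theorem, the condition $\operatorname{gED}=e$ is therefore constructible.

Hyperplanes form a family of dimension $n$ and have generic ED degree one. Since $\operatorname{gED}$ is additive over components, it suffices to prove the following claim.

*Let $T$ be a smooth irreducible locally closed family of irreducible polynomials of degree $\delta\ge2$ and generic ED degree $e$, with one fixed coefficient equal to 1. Then $\dim T\le n(e-1)+1$.*

By the normalization, no nonzero tangent vector $\dot f$ to $T$ at $f$ is a scalar multiple of $f$. Since $\deg\dot f\le\delta$, it is not divisible by $f$. This property survives linear changes of variables.

**A uniform setting.** For $A\in GL_n(\mathbb Q)$ and $C\in\mathbb N$, consider the set of $f\in T$ such that $V(f\circ A)$ satisfies (1) with constant $C$. These countably many semialgebraic sets cover $T$, by Proposition 2.2. One of them therefore has an interior point. After a change of variables, (1) holds with a single constant on a nonempty classically open set $T'\subset T$.

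The manifolds $N^\circ$ of the members of $T$ form a variety that maps to $T\times\mathbb C^n$. This map is an unramified covering of degree $e$ outside the zero set of some nonzero polynomial $E(f,u)$, which we take to vanish wherever $f(u)=0$. Replace $E$ by its square-free part over $\mathbb C(T)$, and replace $T$ by a dense Zariski open subset. We may then assume that $E(f,\cdot)$ is square-free of the same degree for all $f\in T$. The set $T'$ remains nonempty.

Fix $f_0\in T'$ and $u_0$ with $E(f_0,u_0)\ne0$. Let $f_\sigma$ be a holomorphic curve in $T'$ through $f_0$ with velocity $\dot f\ne0$. Dots denote derivatives at $\sigma=0$ with $u$ fixed. Differentiating $f_\sigma(x_j)=0$, $D_j=(u-x_j)\cdot(u-x_j)$ and $\nabla D_j=2(u-x_j)$ gives
$$\dot D_j=-2v_j\cdot\dot x_j=2\lambda_j\dot f(x_j),\qquad \nabla\dot D_j=-2\dot x_j.\tag{12}$$

**Growth of $\dot D_j$.** For generic $a$, the polynomial $t\mapsto E(f_0,u_0+ta)$ has full degree and simple roots. For small $\sigma$, the roots $b_i(\sigma)$ of $E(f_\sigma,u_0+ta)$ are thus distinct, bounded and holomorphic.

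Lemma A.2, with $\sigma$ in place of $s$, shows that $\dot D_j(u_0+ta)$ is bounded near each $b_i(0)$. For large $|t|$, each branch $D_j$ is holomorphic in $\sigma$ on a fixed disc and is $O(|t|^2)$ there. Cauchy's estimate gives $\dot D_j=O(|t|^2)$. By (12), Lemma A.3 applies with $g=2\dot f$ and $k=2$. It yields
$$\sum_{j=1}^e\operatorname{ord}_{u_0}\dot D_j\le2e-\delta\le2e-2.\tag{13}$$

**Injectivity.** On the tangent space of $T$ at $f_0$, consider the linear map
$$\dot f\longmapsto(\dot x_1,\dots,\dot x_{e-1},\ v_e\cdot\dot x_e)\big|_{u=u_0}\in\mathbb C^{n(e-1)+1}.$$
Suppose that $\dot f\ne0$ lies in its kernel. By (12), the functions $\dot D_1,\dots,\dot D_{e-1}$ vanish to order at least two at $u_0$, and $\dot D_e$ vanishes there. The orders sum to at least $2e-1$, which contradicts (13). The map is therefore injective, and the claim follows. ∎

### C.2 Proof of Corollary 4.2

Let $e$ be the ED degree for generic parameters. By Proposition 2.2, the generic boundaries lie in $\mathcal F_{n,e}$, so $p\le ne$.

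For the second statement, the polynomials in question form a cone of dimension $ne+1$. Their nonzero differences, up to scale, form a constructible set $Z$ of dimension at most $2ne+1$. The pairs consisting of $[g]\in Z$ and an $m$-tuple of zeros of $g$ form a set of dimension at most $2ne+1+m(n-1)$. For $m=2ne+2$, this is less than $mn$. Hence no nonzero difference vanishes on a generic $m$-tuple. ∎

## D Envelopes of Quadrics

### D.1 Proof of Theorem 5.1

After permuting coordinates, write $x=(z,y)\in\mathbb C^{n-1}\times\mathbb C$ with $\partial_yf\ne0$. The dense open subset $\mathcal V^\circ=\mathcal V\cap\{\partial_yf\ne0\}$ is locally a graph $y=\phi(z)$. The derivatives of $\phi$ are regular functions on $\mathcal V^\circ$. For $p\in\mathcal V^\circ$, let $q_p(z)$ be the Taylor polynomial of $\phi$ of order two at $p$.

**The contact locus is large.** The map $x\mapsto(x,(\nabla\phi,-1))$ identifies $\mathcal V^\circ$ with an open subset of a component $\Lambda$ of $N\cap\{v_n=-1\}$. We have $\dim\Lambda=n-1$ and $\deg\Lambda\le e$. The functions
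$$g_i=\partial_i\phi-\partial_iq_p,\qquad 1\le i\le n-1,$$
are restrictions to $\Lambda$ of affine functions on $\mathbb C^{2n}$. They vanish to order at least two at $p$. Let $\rho$ be the codimension at $p$ of their common zero set in $\mathcal V^\circ$.

Cut $\Lambda$ with $n-1-\rho$ generic hyperplanes through $p$. This leaves a smooth germ of dimension $\rho$ on which the $g_i$ have only the common zero $p$. On this germ, $\rho$ generic linear combinations of the $g_i$ have $p$ as an isolated common zero.

The multiplicity of this zero is at least the product of the orders of vanishing (Fulton, 1998, Corollary 12.4), hence at least $2^\rho$. All the equations are affine, so Bézout's theorem bounds the multiplicity by $\deg\Lambda$. Therefore $\rho\le\log_2e$.

The function $\phi-q_p$ is locally constant on its critical set, so it vanishes on that set near $p$. Thus the quadric $y=q_p(z)$ is tangent to $\mathcal V$ along a set of codimension at most $\log_2e$ at $p$.

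**Choosing the family.** Let $I\subset\mathcal V^\circ\times\mathcal V^\circ$ be the algebraic set of pairs $(p,x)$ such that the quadric $y=q_p(z)$ passes through $x$ and is tangent to $\mathcal V$ there. It contains the diagonal, which is irreducible.

For generic $p$, every component of $I$ through $(p,p)$ contains the diagonal, and its fiber over $p$ has the generic dimension. By the previous bound, one such component $I_0$ has dimension $2(n-1)-r$ with $r\le\log_2e$. It maps onto both factors.

Choose a smooth point $(p_0,x_0)$ of $I_0$ at which both projections $\mathrm{pr}_1,\mathrm{pr}_2$ are submersions. The kernel $W$ of $d\,\mathrm{pr}_2$ has dimension $n-1-r$, and $d\,\mathrm{pr}_1$ is injective on $W$. Take a submanifold germ $Y\subset\mathcal V^\circ$ at $p_0$, of dimension $r$, whose tangent space is complementary to $d\,\mathrm{pr}_1(W)$.

Near $(p_0,x_0)$, the set $S=I_0\cap\mathrm{pr}_1^{-1}(Y)$ is a manifold of dimension $n-1$, and its tangent space meets $W$ only in zero. Hence $\mathrm{pr}_2|_S$ is a local isomorphism onto an open set $U\subset\mathcal V^\circ$. The submersion $\mu=\mathrm{pr}_1\circ(\mathrm{pr}_2|_S)^{-1}:U\to Y$ and the polynomials $Q_p=y-q_p(z)$ for $p\in Y$ form the required family.

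**Sharpness.** The generic network $(n,n,2)$ with cubic activation has
$$f=\sum_{i=1}^n\alpha_i(w_i\cdot x+b_i)^3+\alpha_0.$$
Its projective closure $V(\bar f)$ is projectively equivalent to the smooth Fermat cubic. Its generic ED degree is $e=3(2^n-1)$ (Alexandr et al., 2026, Section 3.1), so $n-1>\log_2e-3$.

Suppose that $\mathcal V$ is an envelope with $r<n-1$. Then some quadric $Q$ touches it along a set of positive dimension on which $\nabla Q\ne0$. Homogenize $Q$ to a quadratic form $\bar Q$. There is an irreducible projective curve in $V(\bar f)$ along which $\nabla\bar Q$ is proportional to $\nabla\bar f$ and is not identically zero.

Since $\nabla\bar f$ vanishes nowhere, the factor of proportionality is a nonzero regular section of $\mathcal O(-1)$ on this curve. No such section exists. Hence $r=n-1$. ∎
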